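# Sample-Optimal Private Regression Beyond Gaussian Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Bakshi, Majid and Tiegel gave an efficient regression algorithm that is robust, satisfies pure differential privacy, and has optimal privacy cost. Their sum-of-squares program hard-codes the Gaussian kurtosis 3. We ask what happens when the covariates are an unknown linear image of independent sub-Gaussian coordinates with unknown kurtoses. The answer depends on the side of 3 on which the kurtoses lie.

If all of them are at least 3, we match the Gaussian sample complexity up to logarithms, with error $O(\eta\log(1/\eta))$ under an $\eta$ fraction of outliers. The running time is polynomial when the positive excess kurtoses have comparable sizes, and $n^{O(\log\log(1/\eta))}$ in general. Without privacy it is always polynomial.

If a kurtosis may be as small as $3-\gamma$, our error acquires a term $\tilde O(\eta^{3/4}\gamma^{1/4})$. We prove a matching statistical query lower bound for subcubic sample sizes, using a single non-Gaussian coordinate. Our algorithms never recover the independent components, which need not be identifiable.

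## 1 Introduction

Efficient robust estimators are unusually accurate on Gaussian data. Their error is nearly linear in the fraction $\eta$ of outliers, even when the covariance is unknown [DKK+16, KMZ22]. They exploit the fact that the fourth moment in every direction is three times the squared variance, so any excess must come from outliers.

Anderson, Bakshi, Majid and Tiegel [ABMT25] turn this accuracy into the optimal privacy cost $d/(\alpha\varepsilon)$ for regression and covariance-aware mean estimation. They also isolate a class on which their concentration bounds hold: linear images of independent sub-Gaussian coordinates whose fourth moments are exactly 3.

For any other value, the fourth moment in a given direction depends on the unknown mixing matrix. Learning this matrix first is not an option. It has $d^2$ parameters, which is too many for the privacy budget, and it is not identifiable if two coordinates are Gaussian. We therefore ask:

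> *Does efficient, sample-optimal private regression need the kurtosis to be 3?*

### 1.1 Our Results

We show that only a lower bound on the kurtosis is needed.

An algorithm is *$\varepsilon$-DP* if changing one record changes the probability of each output event by a factor of at most $e^\varepsilon$. An *$\eta$-corrupted sample* is an i.i.d. sample in which an adversary, after seeing it, has replaced up to $\eta n$ records.

**Problem 1.1 (Regression with independent components).** Fix a large constant $K$. Let $x=As$ and $y=\langle\theta,x\rangle+\zeta$, where $A\in\mathbb R^{d\times d}$ is invertible. The coordinates of $s$ and the noise $\zeta$ are independent, are centered, and have sub-Gaussian norm at most $K$. Each coordinate $s_j$ has variance 1 and *excess kurtosis*
$$\kappa_j=\mathbb E s_j^4-3\ge-\gamma .$$
The *deficit* $\gamma\in[0,2]$ is known. The matrix $A$ and all the marginal laws are unknown. The error of an estimate $\hat\theta$ is $\|\Sigma^{1/2}(\hat\theta-\theta)\|$, where $\Sigma=AA^\top$.

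We call an instance *balanced* if its strictly positive $\kappa_j$ lie within a factor $K$ of one another. This covers identically distributed coordinates. For suitable $K$, it also covers coordinates drawn from any fixed finite family of laws, Gaussians included.

**Theorem 1.2 (Kurtosis at least 3; informal, see Theorem 5.1).** Suppose $\gamma=0$, $\|\theta\|\le R$ and $\Sigma\preceq LI$. There is an $\varepsilon$-DP algorithm that has error at most $\alpha$ with probability $1-\beta$, given
$$n=\tilde O\left(\frac{d^2+\log(1/\beta)}{\alpha^2}+\frac{d+\log(1/\beta)}{\alpha\varepsilon}+\frac{d\log(R\sqrt L)}{\varepsilon}\right)$$
samples. It tolerates corruption rate $\Omega(\alpha/\log(1/\alpha))$. Its running time is $n^{O(\log\log(1/\alpha))}$, and is polynomial if the instance is promised to be balanced.

**Remark 1.3 (On optimality).** The class contains all Gaussians. Hence both privacy terms are necessary [ABMT25], and statistical query (SQ) algorithms with this robustness need nearly $d^2$ samples [DKS19].

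Tails that are lighter than Gaussian make the problem harder.

**Theorem 1.4 (Kurtosis below 3; informal, see Theorems 5.1 and C.1).** With deficit $\gamma$, our error at corruption rate $\eta$ is $\tilde O(\eta+\eta^{3/4}\gamma^{1/4})$. Efficient SQ algorithms cannot improve this by more than logarithmic factors with $d^{3-\Omega(1)}$ samples. For any fixed $\gamma>0$, they cannot reach error $\tilde O(\eta)$ with $\mathrm{poly}(d/\eta)$ samples.

In the private setting, the deficit adds $\tilde O(\gamma^{1/3}d/(\alpha^{4/3}\varepsilon))$ to the privacy cost. Corollary C.2 gives matching evidence for this term at $\beta=e^{-d}$.

| Paper | Covariates | Robust error | Privacy |
|---|---|---|---|
| [BP21] | certifiably hypercontractive | $\eta^{1-1/k}$ from $d^{O(k)}$ samples | none |
| [BHH+24] | bounded leverage | not robust at constant $\eta$ | approximate |
| [ABMT25] | Gaussian | $\eta\log(1/\eta)$ from $\tilde O(d^2/\eta^2)$ samples | pure, optimal cost |
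| Theorem 5.1 | independent components, kurtosis $\ge3$ | $\eta\log(1/\eta)$ from $\tilde O(d^2/\eta^2)$ samples | pure, optimal cost |

Without privacy, we obtain polynomial time on unbalanced instances too (Theorem A.1). We do not know how to remove the $\log\log$ from the exponent while keeping the optimal privacy cost.

### 1.2 Application: Covariance-Aware Mean Estimation

Let $x=\mu+As$ with all kurtoses at least 3. With the sample size and running time of Theorem 1.2, we privately estimate $\mu$ to Mahalanobis error $O(\eta\sqrt{\log(1/\eta)})$ (Theorem 6.1).

## 2 Technical Overview

**Where the number 3 is used.** A sum-of-squares (SoS) program proposes a cleaned sample that agrees with the true sample on most records. Let $F(u)$ be the fourth-moment mass, in direction $u$, of the records on which they disagree. Accurate estimates follow once $F(u)=\tilde O(\eta)$ for every fixed $u$. In [ABMT25] this holds because both samples have vanishing fourth cumulant. In our setting the two cumulants, $T$ and $T'$, are unknown.

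**Two partial tail bounds.** Our program guesses a mixing matrix. It requires $T'$ to be diagonal in the guessed axes $m_k$, and the cleaned sample to have light tails along those $d$ axes. The true sample has light tails along every fixed direction, including its own axes $e_j$. In the mixed moment of $m_k$ and $e_j$, each sample therefore controls one of the two factors. This lets us transfer that moment from one sample to the other.

**Why the sign matters.** Suppose for intuition that both bases are orthonormal. Transferring the mixed moments gives
$$F(e_j)\approx T'(e_j,e_j)-\kappa_j\approx-\kappa_j\Big(1-\sum_k\langle m_k,e_j\rangle^4\Big).$$
The bracket is nonnegative. So a wrong guess of the axes can conceal outliers along $e_j$ only if $\kappa_j<0$. The guess is never required to be right.

**From the axes to all directions.** Each cumulant is diagonal in its own basis. This yields an exact identity, (10) below, that expresses $T'-T$ in any direction through mixed terms involving an axis. The whole argument is an SoS proof about one program, so the exponential mechanism can release $\theta$ alone.

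## 3 Related Work

**Robust estimation beyond Gaussians.** Bounds on $k$-th moments give error $\eta^{1-O(1/k)}$ from $d^{O(k)}$ samples [KS17, BP21]. Reaching $\tilde O(\eta)$ in this way takes quasi-polynomially many samples. Novikov [Nov25] identifies the Gaussian fourth-moment identity as the obstacle and overcomes it for elliptical distributions, by a method that relies on rotational symmetry.

Diagonality of the fourth cumulant is the classical basis of independent component analysis. Robust versions [LRV16, KS17, JKV23] aim to recover the components, and so need them to be non-Gaussian.

**Private regression.** We use the robustness-to-privacy reduction of [HKMN23]. From [ABMT25] we take fixed-direction resilience, which builds on [KMZ22], as well as implicit matrix inverses and the form of the score. Subquadratic sample sizes are studied in [BHH+24, ABCS26]. Our main new ingredients are the constraint system and Lemma 5.2.

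**Lower bounds.** Appendix C combines the moment-matching perturbation of [DKS17, DKKPP22] with the conditional hidden direction of [DKS19], while tracking the kurtosis. The counting argument follows [FGR+17], and the passage to privacy follows [GH22].

## 4 Preliminaries

### 4.1 Notation

Constants $C$ depend only on $K$ and may change from line to line. We assume that $\eta$ is below a small constant, that $\varepsilon\le1$, $\beta\le1/2$, and that $R,L\ge1$. Write $\ell=\log(1/\eta)$, and write $\mathbb E_n$ for an average over records $i\in[n]$. From now on, $s_i\in\mathbb R^d$ is the source vector of record $i$.

We treat real samples as exact. Running times may depend polynomially on a known bound $b$ on the input bit length and on the logarithms of $R$, $L$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$. Sample sizes do not depend on $b$.

### 4.2 Sum-of-Squares Background

An SoS derivation of $f\ge0$ writes $f$ as a sum of terms, each a square times a product of axioms. An equality axiom counts as two inequalities. All our products contain at most a constant number $c_1$ of axioms. A pseudo-expectation $\tilde{\mathbb E}$ of sufficient degree that satisfies the axioms also satisfies every derived inequality.

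We write $x=y\pm z$ for the pair of inequalities $-z\le x-y\le z$. We use Cauchy–Schwarz and the following constant-degree rules, where $c,\lambda>0$ are real numbers.

- $xy=\pm(\lambda x^2+y^2/\lambda)$.
- If $x=\pm X$ and $y=\pm Y$, then $xy=\pm XY$.
- Each of $x^2\le c^2$ and $x^2\le cx$ implies $x\le c$.

### 4.3 Concentration Bounds

**Definition 4.1.** Vectors $s_1,\dots,s_n$ are *$\kappa$-regular* if the following have SoS proofs in $p,q\in\mathbb R^d$:
$$\mathbb E_n\langle p,s\rangle\langle q,s\rangle=\langle p,q\rangle\pm\eta(\|p\|^2+\|q\|^2),$$
$$\mathbb E_n\langle p,s\rangle^2\langle q,s\rangle^2=\|p\|^2\|q\|^2+2\langle p,q\rangle^2+\sum_j\kappa_jp_j^2q_j^2\pm\eta(\|p\|^4+\|q\|^4).$$
Let $B$ be a large constant times $\ell^2$. Scalars $a_1,\dots,a_n$ are *light* if $\mathbb E_n(a^4-B)_+\le\eta$.

A sample $(s_i,\zeta_i)_i$ is *good* if:

- $(s_i)$ is $\kappa$-regular;
- $(\langle u,s_i\rangle)_i$ is light for every unit vector $u$;
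- $(\zeta_i)$ is light and $\|\mathbb E_n\zeta s\|\le\eta$.

**Lemma 4.2.** Let $n\ge C(d^2\log^3n+\log(1/\beta))/\eta^2$. With probability $1-\beta/2$, an i.i.d. sample differs from some good sample in at most $\eta n$ records.

The proof is in Appendix B.

### 4.4 Robustness to Privacy

**Theorem 4.3 ([HKMN23]).** Let $\Theta\subset\mathbb R^d$ be a ball of radius $R'>1$, and let $0<r,\eta_1<1$. Let $S(\cdot\,;X):\Theta\to[0,n]$ be a score with the following properties.

1. It changes by at most 1 when one record of $X$ changes.
2. It is quasi-convex.
3. It can be computed to error $h$ in time $\mathsf T\cdot\mathrm{polylog}(1/h)$.
4. In time $\mathsf T$ one can find a ball of radius $r$ on which $S\le\min S+1$.

Then there is an $\varepsilon$-DP algorithm, running in time $\mathrm{poly}(n,d,\log(R'/r),\mathsf T)$, with the following guarantee. Let $\mathsf V_a$ be the volume of $\{S\le an\}$. If $\mathsf V_{\eta_1}>0$ and
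$$n\ge C\max_{\eta_1\le a\le1}\frac{\log(\mathsf V_a/\mathsf V_{\eta_1})+\log(1/(\beta\eta_1))}{\varepsilon a},$$
then its output has score at most $2\eta_1n$ with probability $1-\beta$.

The original statement takes $\mathsf T$ to be polynomial. Its algorithm uses items 3 and 4 only as subroutines.

## 5 Private and Robust Regression

**Theorem 5.1.** In Problem 1.1, suppose $\|\theta\|\le R$ and $\Sigma\preceq LI$. There is an $\varepsilon$-DP algorithm that, given an $\eta$-corrupted sample of size
$$n\ge C\left(\frac{d^2\log^3n+\log(1/\beta)}{\eta^2}+\frac{d\ell+\log(1/\beta)}{\eta\varepsilon}+\frac{d\log(R\sqrt L)}{\varepsilon}\right),$$
outputs with probability $1-\beta$ an estimate satisfying
$$\|\Sigma^{1/2}(\hat\theta-\theta)\|\le C\big(\eta\ell+\eta^{3/4}\gamma^{1/4}\ell^{1/2}\big).$$
It runs in time $n^{O(\log\ell)}$, or $n^{O(1)}$ under the promise that the instance is balanced.

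**Sum-of-squares program.** The variables are:

- selectors $w_i$, sources $s_i'\in\mathbb R^d$ and residuals $\zeta_i'$;
- vectors $\theta',\kappa'\in\mathbb R^d$;
- matrices $V,W\in\mathbb R^{d\times d}$.

For real $t\ge0$, define
$$\mathcal A_t=\left\{\begin{aligned}
&w_i^2=w_i,\qquad w_i\le1,\qquad \textstyle\sum_i(1-w_i)\le t,\\
&w_i(Vs_i'-x_i)=0,\qquad w_i(\langle\theta',x_i\rangle+\zeta_i'-y_i)=0,\\
&VW=WV=I,\qquad-\gamma\le\kappa_k'\le2K^4,\\
&(s_i')\text{ is }\kappa'\text{-regular},\qquad (s'_{ik})_i\text{ is light for each }k\in[d],\\
&(\zeta_i')\text{ is light},\qquad\|\mathbb E_n\zeta's'\|^2\le\eta^2
\end{aligned}\right\}.$$
Regularity is encoded by variables for the coefficients of its SoS proofs, as in [KS17]. We may therefore substitute polynomials for $p$ and $q$. Lightness of $(a_i)$ is encoded by variables $o_i\ge0$ with $a_i^4\le B+o_i$ and $\mathbb E_no\le\eta$.

**Feasibility.** Fix a good sample $(s_i,\zeta_i)$. Let $r_i\in\{0,1\}$ indicate that its $i$-th record agrees with the input. If $\sum_i(1-r_i)\le t$, then
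$$(w,s',\zeta',\theta',\kappa',V,W)=(r,s,\zeta,\theta,\kappa,A,A^{-1})$$
satisfies $\mathcal A_t$. We call this the *intended solution*.

**Notation for the analysis.** Let $\eta\le\rho\le\rho_0$, where $\rho_0$ is a small constant. Suppose that both $\sum_i(1-r_i)$ and $t$ are at most $\rho n$. Put
$$\tau=\rho\ell^2+\gamma,\qquad\omega_i=1-r_iw_i,\qquad N=A^{-1}V,\qquad M=WA,\qquad z_i=Ns_i'.$$
The axioms give $\omega_i^2=\omega_i$, $\mathbb E_n\omega\le2\rho$, $MN=NM=I$ and $(1-\omega_i)(z_i-s_i)=0$.

A *direction* is a vector $p$ of constant-degree polynomials in the program variables. It is *fixed* if its entries are constants. Set $\hat p=N^\top p$, so that $\langle p,z_i\rangle=\langle\hat p,s_i'\rangle$. The $k$-th row $m_k$ of $M$ satisfies $\hat m_k=e_k$.

For a polynomial $f$, define
$$\nu_+[f]=\mathbb E_n\,\omega f(z),\qquad\nu_-[f]=\mathbb E_n\,\omega f(s),\qquad\nu=\nu_++\nu_-.$$
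Inside these brackets a direction stands for its linear form. We have
$$\nu[1]\le4\rho,\qquad\mathbb E_nf(z)-\mathbb E_nf(s)=\nu_+[f]-\nu_-[f].\tag{1}$$
Finally, let $F(p)=\nu[p^4]$. Until Section 5.3, every inequality is an SoS consequence of $\mathcal A_t$, of constant degree unless we say otherwise.

Our main lemma is the following.

**Lemma 5.2.** For every fixed unit vector $u$, the system $\mathcal A_t$ derives $F(u)\le C\tau$ in degree $O(\log\ell)$. On balanced instances the degree is $O(1)$.

We also need a coarse bound that holds in all directions. Call $p$ *bounded* if $\|p\|^2\le2$ and $\|\hat p\|^2\le2$.

**Lemma 5.3.** Every direction $p$ satisfies
$$F(p)\le C\|p\|^4,\qquad\nu[p^2]^2\le C\rho\|p\|^4,\qquad\|\hat p\|^4\le4\|p\|^4,\qquad\|p\|^4\le4\|\hat p\|^4.$$
Fixed unit vectors $u$ and the rows $m_k$ are bounded, and $\|Mu\|^2\le2$.

We first deduce the regression guarantee from these two lemmas.

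**Lemma 5.4.** Let $v=A^\top(\theta'-\theta)$. Every fixed unit vector $u$ satisfies $\langle u,v\rangle^2\le C\rho\ell\sqrt{\rho\tau}$, with the degree bounds of Lemma 5.2.

*Proof.* The axioms give $(1-\omega_i)(\langle v,s_i\rangle-\zeta_i+\zeta_i')=0$. Hence, for every direction $p$,
$$\mathbb E_n\langle v,s\rangle\langle p,s\rangle=\nu_-[vp]+\langle p,\mathbb E_n\zeta s\rangle-\langle\hat p,\mathbb E_n\zeta's'\rangle-\mathbb E_n\omega\zeta\langle p,s\rangle+\mathbb E_n\omega\zeta'\langle p,z\rangle.$$
Lightness and $a^2\le\ell+a^4/\ell$ give $\mathbb E_n\omega(\zeta^2+\zeta'^2)\le C\rho\ell$. Regularity gives $\|\mathbb E_nss^\top-I\|\le2\eta$. Squaring and applying Cauchy–Schwarz,
$$\langle v,p\rangle^2\le C\eta^2\big((1+\|v\|^2)\|p\|^2+\|\hat p\|^2\big)+C\nu[p^2]\big(\nu_-[v^2]+\rho\ell\big).\tag{2}$$

Take $p=v$. By Lemma 5.3, the first term is at most $\frac14\|v\|^4+C\eta^4$, and the second is at most $C\rho\|v\|^4+C\rho^2\ell^2$. For small $\rho_0$, rearranging gives $\|v\|^2\le C\rho\ell$. Therefore $\nu_-[v^2]\le2\|v\|^2\le C\rho\ell$.

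Now take $p=u$. Lemma 5.2 gives $\nu[u^2]^2\le4\rho F(u)\le C\rho\tau$. Substituting into (2) proves the claim. ∎

### 5.1 Bootstrapping

*Proof of Lemma 5.3.* Regularity of both samples and (1) give
$$\langle\hat p,\hat q\rangle=\langle p,q\rangle\pm\Big(\tfrac12\nu[p^2]+\tfrac12\nu[q^2]+\eta\big(\|p\|^2+\|q\|^2+\|\hat p\|^2+\|\hat q\|^2\big)\Big).\tag{3}$$
Let $a=\|p\|^2$ and $\hat a=\|\hat p\|^2$. Regularity gives $F(p)\le C(a^2+\hat a^2)$, and Cauchy–Schwarz gives $\nu[p^2]^2\le4\rho F(p)$. Squaring (3) with $q=p$ therefore yields
$$(\hat a-a)^2\le C\rho(a^2+\hat a^2).$$
Since $\hat a^2\le2a^2+2(\hat a-a)^2$, we get $\hat a^2\le4a^2$ for small $\rho_0$. Symmetrically, $a^2\le4\hat a^2$. This proves the four inequalities. Boundedness follows from $\|u\|=\|\hat m_k\|=1$.

For the last claim, take $p=M^\top Mu$, so that $\hat p=Mu$. Then
$$\|Mu\|^8=\langle u,p\rangle^4\le\|p\|^4\le4\|Mu\|^4,$$
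which gives $\|Mu\|^2\le2$. ∎

### 5.2 Proof of Lemma 5.2

Define the two cumulant forms and their difference:
$$T(p,q)=\sum_j\kappa_jp_j^2q_j^2,\qquad T'(p,q)=\sum_k\kappa_k'\hat p_k^2\hat q_k^2,\qquad\Delta=T'-T.$$

**Comparing the cumulants.** Let $p,q$ be bounded. Subtract the fourth-moment regularity conditions of the two samples and apply (1). By (3), the Gaussian terms differ by at most $C(\eta+\nu[p^2]+\nu[q^2])$, because all the inner products involved lie in $[-2,2]$. Thus
$$\Delta(p,q)=\nu_+[p^2q^2]-\nu_-[p^2q^2]\pm C\big(\eta+\nu[p^2]+\nu[q^2]\big).\tag{4}$$

A light sequence satisfies $\mathbb E_n\omega a^4\le2\rho B+\eta$. So, for fixed unit $u$ and real $\lambda\ge1$,
$$\nu_-[u^4]\le C\tau,\qquad\nu_+[m_k^4]\le C\tau,\qquad\nu[p^2]\le C\lambda\tau+F(p)/\lambda.\tag{5}$$
Every inequality below that contains $\lambda$ holds for all $\lambda\ge1$. Replacing $\lambda$ by a large constant multiple makes the constant in front of $1/\lambda$ as small as we wish.

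Apply (4) with $p=q$ and use (5) with constant $\lambda$. This gives
$$F(u)\le2\Delta(u,u)+C\tau,\qquad F(m_k)\le-2\Delta(m_k,m_k)+C\tau.\tag{6}$$

Write $f_j=F(e_j)$ and $g_k=F(m_k)$. In each mixed moment, we put the weight $\lambda$ on the factor that is light:
$$\nu_+[m_k^2e_j^2]\le\lambda\nu_+[m_k^4]+f_j/\lambda,\qquad\nu_-[m_k^2e_j^2]\le\lambda\nu_-[e_j^4]+g_k/\lambda.$$
Together with (3)–(5), this yields
$$\begin{aligned}
\Delta(m_k,e_j)&=\pm\big(C\lambda\tau+(f_j+g_k)/\lambda\big),\\
\|\hat e_j\|^2&=1\pm(C\lambda\tau+f_j/\lambda),\\
\|m_k\|^2&=1\pm(C\lambda\tau+g_k/\lambda).
\end{aligned}\tag{7}$$
Note that $T(m_k,e_j)=\kappa_jM_{kj}^2$ and $T'(m_k,e_j)=\kappa_k'N_{jk}^2$. Also, $\sum_kN_{jk}^2=\|\hat e_j\|^2\le2$ and $\sum_jM_{kj}^2=\|m_k\|^2\le2$.

**Using the sign of the kurtosis.** Let $J=\{j:\kappa_j>0\}$, and define
$$h_j=\sum_kN_{jk}^2\sum_{l\ne j}M_{kl}^2.$$
Then $0\le h_j\le4$. This quantity measures how badly the guessed axes miss $e_j$.

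**Lemma 5.5.** For all $j$, $k$ and $\lambda\ge1$,
$$f_j+\max(\kappa_j,0)\,h_j\le C\lambda\tau+\frac1\lambda\sum_kN_{jk}^2g_k,\tag{8}$$
$$g_k\le C\lambda\tau+\frac1\lambda\sum_{j\in J}M_{kj}^2f_j.\tag{9}$$

*Proof.* Let $\mathcal E=\lambda\tau+(f_j+\sum_kN_{jk}^2g_k)/\lambda$. By (7),
$$T'(e_j,e_j)=\sum_kN_{jk}^2\,T'(m_k,e_j)\le\kappa_j\sum_kN_{jk}^2M_{kj}^2+C\mathcal E.$$
Again by (7),
$$\sum_kN_{jk}^2M_{kj}^2=\sum_kN_{jk}^2\|m_k\|^2-h_j=1-h_j\pm C\mathcal E.$$
Since $T(e_j,e_j)=\kappa_j$, we obtain $\Delta(e_j,e_j)\le-\kappa_jh_j+C\mathcal E$. If $\kappa_j<0$, then $-\kappa_jh_j\le4\gamma\le4\tau$. Now apply (6), rescale $\lambda$, and absorb the multiple of $f_j$ into the left side. This proves (8).

Next, let $\mathcal E'=\lambda\tau+(g_k+\sum_{j\in J}M_{kj}^2f_j)/\lambda$ and $Z=\sum_{j\in J}M_{kj}^2N_{jk}^2$. By (7),
$$T(m_k,m_k)\le\sum_{j\in J}M_{kj}^2\,T(m_k,e_j)\le\kappa_k'Z+C\mathcal E',$$
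$$0\le Z\le\sum_{j\in J}M_{kj}^2\|\hat e_j\|^2\le1+C\mathcal E'.$$
We have $T'(m_k,m_k)=\kappa_k'$ and $0\le\kappa_k'+\gamma\le C$. Hence
$$-\Delta(m_k,m_k)\le(\kappa_k'+\gamma)(Z-1)+\gamma(1-Z)+C\mathcal E'\le C\mathcal E'.$$
As before, (6) now gives (9). ∎

**Bounding the disagreement along the axes.** We show that $f_j,g_k\le C\tau$ for all $j$ and $k$.

Suppose that $g_k\le X$ has been derived for all $k$, where $X\ge\tau$ is a real number. Multiply by $N_{jk}^2$, sum over $k$, and apply (8) with $\lambda=\sqrt{X/\tau}$. This derives $f_j\le C_1\sqrt{\tau X}$ for a constant $C_1\ge1$, and increases the degree by an additive constant. Inequality (9) passes from the $f_j$ to the $g_k$ in the same way.

By Lemma 5.3 we can start from a bound $X_0$ with $1\le X_0/\tau\le C/\eta$. After $r$ steps the bound is at most $C_1^2\tau(X_0/\tau)^{2^{-r}}$. So $O(\log\ell)$ steps suffice.

On balanced instances a constant number of steps suffices. Let $\bar\kappa=\max(0,\max_j\kappa_j)$. By (6), $g_k\le C(\bar\kappa+\tau)$. If $\bar\kappa\le\tau$, one application of (8) finishes the argument. Otherwise, (8) with $\lambda=\sqrt{\bar\kappa/\tau}$ gives, for $j\in J$,
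$$f_j\le C\sqrt{\tau\bar\kappa},\qquad h_j\le C\sqrt{\tau/\bar\kappa}.$$
The second bound uses $\kappa_j\ge\bar\kappa/K$. Now substitute (9) into (8), both with $\lambda=3$, and separate the term $l=j$. For $j\in J$,
$$f_j\le C\tau+\frac19\sum_k\sum_{l\in J}N_{jk}^2M_{kl}^2f_l\le C\tau+\frac49f_j+Ch_j\sqrt{\tau\bar\kappa}\le C\tau+\frac49f_j.$$
Thus $f_j\le C\tau$ for $j\in J$. Inequality (9) then bounds every $g_k$, and (8) bounds every $f_j$.

**From the axes to every fixed direction.** Diagonality of the two cumulants means that
$$T'(p,q)=\sum_k\hat p_k^2\,T'(m_k,q),\qquad T(p,q)=\sum_jq_j^2\,T(p,e_j).$$
Expanding with these two rules verifies the identity
$$\Delta(u,u)=\sum_k\hat u_k^2\,\Delta(m_k,u)+\sum_ju_j^2\,\Delta(u,e_j)-\sum_{k,j}\hat u_k^2u_j^2\,\Delta(m_k,e_j).\tag{10}$$
Indeed, the first two sums equal $\Delta(u,u)$ plus the double sum.

We know that $F(m_k),F(e_j)\le C\tau$. So (4) and (5) give $\Delta(m_k,e_j)=\pm C\tau$, and they bound both $\Delta(m_k,u)$ and $\Delta(u,e_j)$ by $C\lambda\tau+F(u)/\lambda$. The weights in (10) are squares, with $\sum_k\hat u_k^2\le2$ and $\sum_ju_j^2=1$. Therefore
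$$\Delta(u,u)\le C\lambda\tau+3F(u)/\lambda.$$
Taking $\lambda=12$ and applying (6) gives $F(u)\le C\tau$. ∎

### 5.3 Private Regression

Let $D$ be a degree that suffices for the derivations above, and let $Q=W^\top W$. As in [HKMN23], we allow a numerical slack that grows with $t$. Set $\sigma_t=\sigma_0e^{2c_1t}$, where $\sigma_0=2^{-\mathrm{poly}(n,b)}$ is sufficiently small. Let $H=2^{\mathrm{poly}(n,b)}$ bound all monomials of degree at most $D$ at the intended solution.

**Definition 5.6 (Score).** Let $\Theta$ be the ball of radius $R+2$ around the origin. A point $\vartheta\in\Theta$ is *$t$-certifiable* if some linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$, with $\tilde{\mathbb E}1=1$, satisfies the following.

1. $\tilde{\mathbb E}[gp^2]\ge-\sigma_t\|p\|^2$ whenever $g$ is a product of at most $c_1$ axioms of $\mathcal A_t$ and the degree permits. Here $\|p\|$ is the Euclidean norm of the coefficients.
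2. Every monomial has value at most $H+\sigma_t$ in absolute value.
3. $\|\tilde{\mathbb E}\theta'\|\le R+\sigma_t$ and $\tilde{\mathbb E}Q\succeq(1/L-\sigma_t)I$.
4. $(\vartheta-\tilde{\mathbb E}\theta')(\vartheta-\tilde{\mathbb E}\theta')^\top\preceq\eta^2\tilde{\mathbb E}Q+\sigma_tI$.

The score $S(\vartheta)$ is the infimum of such $t$, capped at $n$.

> **Algorithm 5.7.** Run the algorithm of Theorem 4.3 with the score $S$, with $r=\eta/\sqrt L$ and $\eta_1=2\eta$.

Lemma D.1 verifies the four hypotheses of Theorem 4.3 on every input. This gives privacy and the running time.

*Proof of Theorem 5.1.* By Lemma 4.2, with probability $1-\beta/2$ the input is within $2\eta n$ records of a good sample. Let
$$\mathcal B(a)=\{\vartheta\in\Theta:\|\Sigma^{1/2}(\vartheta-\theta)\|\le a\}.$$
The intended solution has $Q=\Sigma^{-1}$. It certifies that all of $\mathcal B(\eta)$ has score at most $2\eta n$.

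Conversely, let $\vartheta$ be $\rho n$-certifiable, where $2\eta\le\rho\le\rho_0$. Our derivations are explicit and have coefficients of size at most $2^{\mathrm{poly}(n,b)}$, so the slack changes their conclusions negligibly. Lemma 5.3 gives $\tilde{\mathbb E}Q\preceq3\Sigma^{-1}$. Condition 4 then gives $\|\Sigma^{1/2}(\vartheta-\tilde{\mathbb E}\theta')\|\le2\eta$. Apply Lemma 5.4 with $u$ parallel to $\tilde{\mathbb E}v$ to obtain
$$\|\Sigma^{1/2}(\vartheta-\theta)\|\le C(\rho\ell)^{1/2}(\rho\tau)^{1/4}.\tag{11}$$

It remains to bound the volume ratios.

- For $a<\rho_0$, (11) with $\rho=\rho_0$ places $\{S\le an\}$ inside $\mathcal B(C\ell)$. Contracting towards $\theta$ stays inside $\Theta$, so $\mathsf V_a/\mathsf V_{2\eta}\le(C\ell/\eta)^d$.
- For $a\ge\rho_0$, we use that $\mathcal B(\eta)$ contains a Euclidean ball of radius $\eta/\sqrt L$. So $\mathsf V_a/\mathsf V_{2\eta}\le(3R\sqrt L/\eta)^d$.

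Our sample size thus meets the condition of Theorem 4.3. With probability $1-\beta/2$ the output has score at most $4\eta n$. Inequality (11) with $\rho=5\eta$ is the claimed error bound. ∎

## 6 Private and Robust Covariance-Aware Mean Estimation

**Theorem 6.1.** Let $x=\mu+As$ with $s$ as in Problem 1.1. Suppose $\|\mu\|\le R$ and $\Sigma\succeq I/L$. With the sample size, corruption rate and running time of Theorem 5.1, an $\varepsilon$-DP algorithm achieves, with probability $1-\beta$,
$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le C\big(\eta\sqrt\ell+\eta^{3/4}\gamma^{1/4}\big).$$

*Proof.* Group the points into pairs, and let $n$ now count pairs. A clean pair determines
$$(x_{2i}-x_{2i-1})/\sqrt2=As_i,\qquad x_{2i}=\mu+A\xi_i.$$
Here $s_i$ has independent sub-Gaussian coordinates, with every excess kurtosis halved.

In the definition of a good sample, replace the conditions on $\zeta$ by the following: $\|\mathbb E_n\xi\|\le\eta$, $\|\mathbb E_n\xi\xi^\top-I\|\le\eta$, and all unit projections of $(\xi_i)$ are light. The proof of Lemma 4.2 still applies, so the input is within $3\eta n$ pairs of a good sample.

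Impose the covariate axioms of $\mathcal A_t$ on the differences. Replace the axioms involving $\zeta'$ by
$$w_i(\mu'+V\xi_i'-x_{2i})=0,\qquad\|\mathbb E_n\xi'\|^2\le\eta^2,\qquad\mathbb E_n\xi'\xi'^\top\preceq(1+\eta)I.$$
Lemmas 5.2 and 5.3 use only the covariate axioms. With (3), they give $\|\hat u\|^2\le1+C\sqrt{\rho\tau}$ for every fixed unit vector $u$.

Put $a=\langle u,A^{-1}(\mu'-\mu)\rangle$, $P_i=\langle u,\xi_i\rangle$ and $P_i'=a+\langle\hat u,\xi_i'\rangle$. Then $(1-\omega_i)(P_i-P_i')=0$. Lightness gives $\mathbb E_n\omega P^2\le C\rho\ell\le C\sqrt{\rho\tau}$. Hence
$$\mathbb E_n\omega P'^2=\mathbb E_nP'^2-\mathbb E_nP^2+\mathbb E_n\omega P^2\le2a^2+C\sqrt{\rho\tau}.$$
Moreover, $a=\mathbb E_n\omega(P'-P)\pm3\eta$. Cauchy–Schwarz gives $a^2\le C\eta^2+C\rho(a^2+\sqrt{\rho\tau})$, and so $a^2\le C\rho\sqrt{\rho\tau}$.

Now repeat Section 5.3 with $\mu'$ in place of $\theta'$, with $Q=VV^\top$, and with $\eta_1=3\eta$. The bound $\|\hat u\|^2\le2$ supplies $\tilde{\mathbb E}Q\preceq3\Sigma$. ∎

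## References

- [ABCS26] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.
- [ABMT25] P. Anderson, A. Bakshi, M. Majid, S. Tiegel. Sample-optimal private regression in polynomial time. arXiv:2503.24321.
- [BHH+24] G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo, A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. COLT 2024.
- [BP21] A. Bakshi, A. Prasad. Robust linear regression: optimal rates in polynomial time. STOC 2021.
- [CDGW19] Y. Cheng, I. Diakonikolas, R. Ge, D. Woodruff. Faster algorithms for high-dimensional robust covariance estimation. COLT 2019.
- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
- [DKKPP22] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, T. Pittas. Robust sparse mean estimation via sum of squares. arXiv:2206.03441.
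- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DKS19] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019.
- [FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. JACM 2017.
- [GH22] K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS 2022.
- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
- [JKV23] H. Jia, P. Kothari, S. Vempala. Beyond moments: robustly learning affine transformations with asymptotically optimal error. FOCS 2023.
- [KMZ22] P. Kothari, P. Manohar, B. Zhang. Polynomial-time sum-of-squares can robustly estimate mean and covariance of Gaussians optimally. ALT 2022.
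- [KS17] P. Kothari, D. Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.
- [LRV16] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
- [Nov25] G. Novikov. Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.

## Appendix A. Robust Covariance Estimation

Without privacy, a covariance estimate can be fed back into the program, in the spirit of the iterative refinement in [CDGW19]. This replaces degree $O(\log\ell)$ by $O(\log\ell)$ rounds of constant degree.

**Theorem A.1.** For every instance, balanced or not, the errors of Theorems 5.1 and 6.1 are attained non-privately in polynomial time with the sample size of Lemma 4.2. The algorithm also outputs $\hat\Sigma$ with
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C(\eta\ell+\sqrt{\eta\gamma}).$$

*Proof.* Take $\rho=5\eta$ and $t=\rho n$. By (3) and Lemma 5.3, the matrix $\hat\Sigma=\tilde{\mathbb E}VV^\top$ has relative spectral error at most $C\sqrt\rho$.

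Suppose that we have an estimate $\hat\Sigma$ with error at most $\psi\le1/2$. Add the axioms $(W\hat\Sigma W^\top)_{kk}\le1+\psi$, which the intended solution satisfies. They give $\|m_k\|^2=(W\Sigma W^\top)_{kk}\le1+4\psi$. By (1) and regularity,
$$\nu_-[m_k^2]\le\nu_+[m_k^2]+4\psi+C\eta.$$
Lightness gives $\nu_+[m_k^2]\le C\tau$. With $\tau'=\tau+\psi$, we conclude that $\nu[m_k^2]\le C\tau'$ and $\|m_k\|^2=1\pm C\tau'$.

The proof of (8) uses only an upper bound on $\Delta(m_k,e_j)$. Dropping the term $-\nu_-[m_k^2e_j^2]$ from (4) gives
$$\Delta(m_k,e_j)\le C\lambda\tau'+f_j/\lambda.$$
That proof therefore yields $f_j\le C\tau'$ directly. Then (9) and (10) give $F(u)\le C\tau'$ in constant degree.

By (3), the new matrix $\tilde{\mathbb E}VV^\top$ has error at most $C\sqrt{\rho(\tau+\psi)}$. After $O(\log\ell)$ rounds we have $\psi\le C\tau$. The next round satisfies the conclusion of Lemma 5.2, and we output its pseudo-expectations. ∎

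## Appendix B. Concentration Bounds

*Proof of Lemma 4.2.* Let $\Phi=(1,ss^\top-I)$, with the Frobenius inner product on the second entry. For symmetric $P$, independence gives
$$\mathbb E\langle P,ss^\top-I\rangle^2=2\|P\|_F^2+\sum_j\kappa_jP_{jj}^2.$$
Thus $\|\mathbb E\,\Phi\otimes\Phi\|\le C$. Also $\|\Phi\|\le Cd\log n$ except with probability $n^{-10}$. Truncating at this level changes the second moment by at most $Cd^2n^{-5}$. So the matrix Bernstein inequality gives, with probability $0.99$,
$$\|\mathbb E_n\Phi\otimes\Phi-\mathbb E\,\Phi\otimes\Phi\|\le\eta/10.$$

This implies $\|\mathbb E_nss^\top-I\|\le\eta/10$. Next, $\langle p,s\rangle^2$ is the inner product of $\Phi$ with $(\|p\|^2,pp^\top)$, a vector of squared norm $2\|p\|^4$. A nonnegative quadratic form is a sum of squares, so both regularity conditions follow. We also get $\mathbb E_n\langle u,s\rangle^4\le\mathbb E\langle u,s\rangle^4+\eta/5$ for all unit $u$.

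The function $a\mapsto\min(a^4,B)$ is $4B^{3/4}$-Lipschitz. By symmetrization and contraction, the expected supremum over unit $u$ of the deviation of $\mathbb E_n\min(\langle u,s\rangle^4,B)$ from its mean is at most $CB^{3/4}\sqrt{d/n}$. So this supremum is at most $\eta/5$ with probability $0.99$. Sub-Gaussianity and the choice of $B$ give $\mathbb E(\langle u,s\rangle^4-B)_+\le\eta/100$. Subtracting the truncated moment from the full one shows that all unit projections are light.

Markov's inequality shows that $(\zeta_i)$ is light and that $\|\mathbb E_n\zeta s\|$ and $\|\mathbb E_ns\|$ are at most $\eta$, each with probability $0.99$.

Finally, consider the Hamming distance from the sample to the set of good samples. It is 1-Lipschitz, and it vanishes with probability at least $1/2$. By McDiarmid's inequality, it exceeds $\eta n$ with probability at most $e^{-\eta^2n/2}\le\beta/2$. ∎

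## Appendix C. Lower Bounds

An SQ algorithm asks for expectations of functions with values in $[-1,1]$, up to an additive tolerance $h$. Such a query corresponds to about $h^{-2}$ samples. Constants in this appendix depend on an integer $k$.

**Theorem C.1.** For every $k\ge2$ there is $c>0$ such that the following holds. Fix $\iota>0$, a sufficiently small $\eta$, and $\eta\le\gamma\le c\eta^{1-2/k}$. Suppose that an SQ algorithm attains error at most $c\eta^{3/4}\gamma^{1/4}/\sqrt\ell$ with probability $2/3$ whenever its input distribution is within total variation $2\eta$ of a balanced instance with deficit $\gamma$. Then, for large $d$, it makes $2^{d^{\Omega(1)}}$ queries or uses tolerance at most $d^{-(k+1)/2+\iota}$.

The two lower bounds in Theorem 1.4 are the case $k=2$, and the case of large $k$ with deficit $c\eta^{1-2/k}$.

*Proof.* Let $\phi$ be the standard Gaussian density, and let $\mathrm{He}_j$ be the monic Hermite polynomials. They satisfy $\int\mathrm{He}_j(x)\phi(x-a)\,dx=a^j$.

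Given numbers $\epsilon_0,\dots,\epsilon_{2k+1}$, there is a polynomial $f$ with $\int_{-1}^1f\,\mathrm{He}_j=\epsilon_j$ and $\sup_{[-1,1]}|f|\le C\max_j|\epsilon_j|$. It is found by inverting a fixed Gram matrix. The same holds with monomials in place of the $\mathrm{He}_j$.

**The non-Gaussian coordinate.** Let $r=(\gamma/\eta)^{1/4}\ge1$, so that $\eta r^{2k}\le c$. Let $u_j=\frac12\int_{-1}^1z^j\,dz$. Choose $q=\phi+f\mathbf 1_{[-1,1]}$ with $\int q=1$ and
$$H_j:=\int q\,\mathrm{He}_j=-\frac{\eta}{1-\eta}\,r^ju_j\qquad(1\le j\le2k+1).$$
Since $u_{2k+1}=0$, we have $|f|\le C\eta r^{2k}$. For small $c$ this gives $\phi/2\le q\le3\phi/2$, so $q$ is a sub-Gaussian density.

It has mean zero, variance $1+H_2\ge0.95$, and fourth cumulant
$$H_4-3H_2^2=-\frac{\gamma}{5(1-\eta)}-\frac{\eta\gamma}{3(1-\eta)^2}.$$
Its excess kurtosis therefore lies in $[-\gamma,0)$.

For a unit vector $v$, define an instance $\mathcal D_v$ as follows. The projection $\langle v,x\rangle$ has density $q$, and the rest of $x$ is an independent standard Gaussian. The response is $y=a\langle v,x\rangle+\zeta$, with $\zeta\sim\mathcal N(0,1)$. We take $a=c'\eta r/\sqrt\ell$ for a small constant $c'$.

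**The outliers.** For $|y|\le3\sqrt\ell$, put
$$\psi_y(x)=q(x)\frac{\phi(y-ax)}{\phi(y)}=q(x)\,e^{axy-a^2x^2/2}.$$
Since $q$ is centered, Taylor expansion gives $\int\psi_y=1+O(a^2\ell)$ and $\int\psi_y\mathrm{He}_j=H_j+O(a\sqrt\ell)$. Consider
$$\pi_y(x)=(1-\eta)\psi_y(x)+\eta\int_{-1}^1\phi(x-rz)\,b_y(z)\,dz.$$
We want $\int\pi_y=1$ and $\int\pi_y\mathrm{He}_j=0$ for $1\le j\le2k+1$. These conditions prescribe the moments $\int b_y(z)z^j\,dz=u_j+O(c')$ for $0\le j\le2k+1$. For small $c'$, they are met by a polynomial perturbation of $1/2$ with values in $[0,1]$. For $|y|>3\sqrt\ell$, set $\pi_y=\phi$.

Let $P_v$ draw $y\sim\mathcal N(0,1)$, then draw $\langle v,x\rangle\sim\pi_y$, and let the rest of $x$ be standard Gaussian. On $\{|y|\le3\sqrt\ell\}$, the density of $P_v$ is at least $1-\eta$ times that of $\mathcal D_v$. The complement has $\mathcal D_v$-probability at most $\eta$. So $P_v$ is within total variation $2\eta$ of $\mathcal D_v$.

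Let $P_0=\mathcal N(0,I_{d+1})$, which is an instance with $\theta=0$. The instance $\mathcal D_v$ has $\theta=av$. Thus an estimator with error at most $a/3$ distinguishes $P_0$ from $P_v$. We take $c\le c'/3$.

**Counting queries.** We have $\int\pi_y^2/\phi\le\chi:=Ce^{r^2}$, which does not depend on $d$. Let $L_v=dP_v/dP_0-1$. Expanding in Hermite polynomials for each $y$ gives
$$|\mathbb E_{P_0}L_vL_{v'}|\le\chi\,|\langle v,v'\rangle|^{2k+2}.$$
For any constant $\iota'>0$, a random choice gives $2^{d^{\Omega(1)}}$ unit vectors with pairwise inner products at most $d^{\iota'-1/2}$ in absolute value. Put $\varrho=d^{(\iota'-1/2)(2k+2)}$.

Suppose that the expectation of a query differs from its value under $P_0$ by more than $\sqrt{2\chi\varrho}$ for $m$ of these vectors. Cauchy–Schwarz, applied to the signed sum of their $L_v$, gives
$$2m^2\chi\varrho\le m\chi+m^2\chi\varrho.$$
Hence $m\le1/\varrho$. At this tolerance, answering according to $P_0$ rules out only polynomially many vectors per query. Taking $\iota'$ small proves the theorem. ∎

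**Corollary C.2.** In the setting above, suppose that an $\varepsilon$-DP algorithm has error at most $a/3$ with probability $1-e^{-d}$ on uncorrupted instances, using $n\le d/(20\eta\varepsilon)$ samples. Then it distinguishes $P_0$ from $P_v$ with $n$ samples and success probability $2/3$.

*Proof.* Couple $n$ samples from $P_v$ with $n$ samples from $\mathcal D_v$. With probability at least $4/5$, they differ in at most $10\eta n\le d/(2\varepsilon)$ records. By group privacy, the algorithm fails on $P_v$ with probability at most $1/5+e^{d/2}e^{-d}$. ∎

For $\alpha=a/3$ we have $d/(\eta\varepsilon)=\tilde\Theta(\gamma^{1/3}d/(\alpha^{4/3}\varepsilon))$. Assume that this testing problem is as hard for general efficient algorithms as it is for SQ algorithms. Then an efficient private estimator with $\beta=e^{-d}$ needs at least the smaller of this quantity and $d^{k+1-o(1)}$ samples.

## Appendix D. Properties of the Score Function

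**Lemma D.1.** On every input, the score of Definition 5.6 satisfies hypotheses 1–4 of Theorem 4.3, with $r=\eta/\sqrt L$ and $\mathsf T=n^{O(D)}\mathrm{poly}(b)$.

*Proof.* **Monotonicity.** Raising $t$ by $h$ adds the constant $h$ to the counting axiom. This multiplies the error in condition 1 by at most $(1+h)^{c_1}$, while $\sigma_t$ grows by the factor $e^{2c_1h}$. So a certificate at level $t$ satisfies every condition at level $t+h$ with margin at least $\sigma_0h$.

**Sensitivity.** Suppose that record $i$ changes. Given a certificate $\tilde{\mathbb E}$ at level $t$, define $\tilde{\mathbb E}'p=\tilde{\mathbb E}[p|_{w_i=0}]$.

Under this substitution, the new counting axiom at level $t+1$ becomes the old counting axiom plus $1-w_i$. Every other axiom becomes $0$, $1$, or an old axiom. Coefficient norms do not increase. So the error in condition 1 grows by a factor of at most $2^{c_1}$, and conditions 2–4 are preserved. Thus $\tilde{\mathbb E}'$ is a certificate at level $t+1$ for the new input.

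**Quasi-convexity.** By Schur complements, all four conditions are linear matrix inequalities in $(\vartheta,\tilde{\mathbb E})$. The sets of $t$-certifiable points are therefore convex, and they increase with $t$.

**Computability.** These inequalities have size $n^{O(D)}$. If they are feasible at level $t$, then by the margin above, the certificates at level $t+h$ contain a ball of radius $h\,2^{-\mathrm{poly}(n,b)}$. They also lie in a bounded set, by condition 2. The ellipsoid method and binary search on $t$ compute the score to error $O(h)$.

**Finding a low-scoring ball.** Run the same search without condition 4. If no level $t\le n-\frac12$ is found feasible, then $\min S\ge n-1$ and any ball works. Otherwise we obtain a functional $\tilde{\mathbb E}$ at a level $t\le\min S+1$. By condition 3, every point within distance $\eta/\sqrt L$ of $\tilde{\mathbb E}\theta'$ lies in $\Theta$ and satisfies condition 4. All these points are $t$-certifiable. ∎
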